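# Cumulative Duality Gap in Stochastic Strongly-Convex Strongly-Concave Optimization: Sharp Dimension-Free Rates and a Dimension Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods solve nonsmooth strongly-convex strongly-concave (SCSC) min-max problems at the rate $O(1/T)$, the same rate as for strongly convex minimization. This guarantee concerns an average that is computed afterwards. When noisy subgradients are observed only at the strategies actually played, two questions remain: (i) can the cumulative duality gap (the *regret*) be $O(\log T)$, as it is for minimization, and (ii) if not, what prevents it? We answer both for bounded unbiased stochastic subgradients and known problem parameters. In unrestricted dimension the minimax expected regret is $\Theta(T^{1/4})$, and it is attained by a frequently restarted gradient method. Any method that guarantees a final gap of $O(1/T)$ has worst-case regret $\Omega(T^{1/3})$. If the coupling between the players has condition number $\kappa$, with $12\le\kappa\le T^{1/4}$, the minimax regret in unrestricted dimension is $\Theta(\kappa\ln(eT/\kappa^4))$. In dimension $d$, a recursive method achieves regret $\exp(O(\sqrt{\ln T\,\ln(2d\ln T)}))$ without any smoothness. Consequently, the minimax regret of nonsmooth SCSC problems is subpolynomial in $T$ if and only if the dimension is.

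## 1 Introduction

We study the problem

$$\min_{x\in X}\max_{y\in Y} f(x,y),\tag{1}$$

where $X,Y$ are closed convex sets and $f$ is strongly convex in $x$, strongly concave in $y$, and possibly nonsmooth. In each round an algorithm **plays** a pair $(x_t,y_t)$ and observes stochastic subgradients at that pair only. This is the situation in self-play for regularized games, and in robust learning when a model is deployed while it is trained. The natural cost is the sum of the duality gaps of the played pairs.

For strongly convex minimization, accuracy and cumulative cost are compatible. The optimal final error is $\Theta(1/T)$, the optimal regret is $\Theta(\log T)$, and neither depends on the dimension [8, 9]. Yan et al. [18] carried the first fact over to (1): gradient descent ascent, restarted from its average, reaches duality gap $O(1/T)$ without smoothness or special structure. The second fact has had no counterpart. A squared distance of $O(1/t)$ to the saddle point bounds the gap of a played point only by $O(t^{-1/2})$. This gives regret $O(\sqrt T)$, or $O(T^{1/3})$ if one stops exploring and commits to the average. To our knowledge, nothing better was known, and the best lower bound was the $\Omega(\log T)$ inherited from minimization.

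Related results concern different settings. Nayak et al. [10] obtain polylogarithmic cumulative gap for KL-regularized games with a $d$-dimensional linear model. Their bound has a factor $d^2$, and their data are collected at best-response pairs rather than at the evaluated pair. Abe et al. [1] study the cumulative gap in matrix games, and Vyas and Bullins [16] study time-varying objectives. Last-iterate rates are known for stochastic extragradient-type methods [20] and for matrix games with bandit feedback [6].

**This paper** determines the dimension-free regret up to a constant factor. It is $\Theta(T^{1/4})$, so min-max optimization is exponentially more costly than minimization in this respect. The upper bound uses the restart rule of [18], applied much more often. The lower bound holds for all randomized algorithms, even if only the suboptimality of $x_t$ is charged. In particular, the anytime online-to-batch conversion [5], which makes the query points of a minimization method as good as their average, has no dimension-free analogue for (1).

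**We then identify the source of this cost.** Polynomial regret needs both strong coupling and high dimension. With a coupling of condition number $\kappa$, each halving of the gap costs $O(\kappa)$, and the resulting regret bound is sharp for $\kappa\ge12$. With arbitrary coupling in dimension $T^{o(1)}$, a different algorithm has regret $T^{o(1)}$. Table 1 collects the results.

Table 1: Expected regret under Assumption 1, with the scale $\Gamma$ of Section 2 set to one.

| Setting | Works | Restrictions | Regret |
|---|---|---|---|
| Minimization | [8, 9] | Any dimension | $\Theta(\log T)$ |
| SCSC | Theorems 1, 3 | Unrestricted dimension | $\Theta(T^{1/4})$ |
| SCSC | Theorems 1, 3 | Unrestricted dimension, final gap $O(1/T)$ required | $\Theta(T^{1/3})$ |
| SCSC | Theorems 1, 3 | Unrestricted dimension, $12\le\kappa\le T^{1/4}$ | $\Theta(\kappa\ln(eT/\kappa^4))$ |
| SCSC | Theorem 2 | Dimension $d$ | $\exp(O(\sqrt{\ln T\ln(2d\ln T)}))$ |

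## 2 Preliminaries

Norms are Euclidean, $Z=X\times Y\subseteq\mathbb R^d$ is nonempty, and $\Pi$ is the projection onto $Z$. The letters $c,C$ denote positive universal constants that may change from line to line. For $z=(x,y)$ and $w=(x',y')$, define

$$\Phi(z,w)=f(x,y')-f(x',y),\qquad \mathrm{Gap}(z)=\max_{w\in Z}\Phi(z,w).$$

In round $t$ a possibly randomized algorithm plays $z_t\in Z$ and receives $(\mathcal G_x,\mathcal G_y)$. Given the past, the law of this answer depends only on $z_t$. The algorithm knows $X$, $Y$, $T$ and the constants below.

**Assumption 1.** *(1) $f$ is $\mu$-strongly convex in $x$ and $\lambda$-strongly concave in $y$. (2) The mean of $\mathcal G_x$ is a subgradient of $f(\cdot,y)$ at $x$, and the mean of $\mathcal G_y$ is a supergradient of $f(x,\cdot)$ at $y$. (3) $\|\mathcal G_x\|\le B_1$ and $\|\mathcal G_y\|\le B_2$.*

**Assumption 2.** *For some $\kappa\in[1,\infty]$ and all $x,x'\in X$, $y,y'\in Y$,*
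$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le\kappa\sqrt{\mu\lambda}\,\|x-x'\|\,\|y-y'\|.$$

The value $\kappa=\infty$ means that no condition is imposed. This is the setting of [18]. Put $\Gamma=B_1^2/\mu+B_2^2/\lambda$ and $\kappa_T=\min\{\kappa,T^{1/4}\}$.

**Definition 1.** *The regret of an algorithm is $\mathrm E\sum_{t=1}^T\mathrm{Gap}(z_t)$. The minimax regret $\mathcal R(T,d,\kappa)$ is the infimum over algorithms of the worst regret over problems of dimension at most $d$ that satisfy Assumptions 1 and 2 with $\Gamma\le1$. We write $d=\infty$ when every finite dimension is allowed.*

For the upper bounds we change variables to $\sqrt{\mu/\Gamma}\,x$ and $\sqrt{\lambda/\Gamma}\,y$ and divide $f$ by $\Gamma$. Then $\mu=\lambda=1$, $B_1^2+B_2^2=1$, and $\kappa$ is unchanged. All bounds are multiplied by $\Gamma$ in the original units. Let $G=(\mathcal G_x,-\mathcal G_y)$, let $F(z)$ be its mean, and let $\xi=F(z)-G$. Thus $\|G\|\le1$, $\mathrm E\|\xi\|^2\le1$, and

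$$\Phi(z,w)\le\langle F(z),z-w\rangle-\tfrac12\|z-w\|^2.\tag{2}$$

It follows that $\mathrm{Gap}\le1/2$. Since $\Phi(z,w)=-\Phi(w,z)$, (2) also shows that $Z$ has diameter at most $2$. The functions $\Phi(\cdot,w)$ and $\mathrm{Gap}$ are convex and $1$-Lipschitz. Let $z^*$ be the saddle point and let $\hat w(z)$ maximize $\Phi(z,\cdot)$. Inequality (3) below is a form of the key lemma in the full version of [18].

**Lemma 1.** *For all $z,u\in Z$ we have $\Phi(z,z^*)\ge0$ and*
$$\|z-z^*\|^2+\|\hat w(z)-z^*\|^2\le2\,\mathrm{Gap}(z).\tag{3}$$
*If $\kappa<\infty$, then also*
$$\mathrm{Gap}(z)\le2\,\mathrm{Gap}(u)+2\Phi(z,z^*)+2\kappa^2\|z-u\|^2.\tag{4}$$

*Proof.* Write $w=\hat w(z)$. Strong convexity gives $\Phi(z,z^*)\ge\frac12\|z-z^*\|^2$, and strong concavity gives $\mathrm{Gap}(z)\ge\Phi(z,z^*)+\frac12\|w-z^*\|^2$. This proves (3). By Assumption 2 and Cauchy–Schwarz,
$$\Phi(z,w)\le\Phi(u,w)+\Phi(z,z^*)-\Phi(u,z^*)+\kappa\|z-u\|\,\|w-z^*\|.$$
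By (3), the last term is at most $\kappa^2\|z-u\|^2+\frac12\mathrm{Gap}(z)$. This gives (4). ∎

## 3 Restarted Stochastic Gradient Methods with Small Regret

All algorithms are cut off after round $T$. Gaps are nonnegative, so this can only reduce the regret.

**Problems of arbitrary dimension.** Algorithm 1 splits a stage of $n$ rounds into $K$ epochs and restarts from the average after each one. The schedule of [18] corresponds to $K=1$. That averaging damps rotation is familiar from Lookahead and Krasnoselskii–Mann methods [4, 14]. Here each restart subtracts the empirical variance of an epoch from the squared distance to $z^*$, and this variance controls the gaps of all points in the epoch. Lemma 2 treats the output of a stage and Lemma 3 treats its played points.

**Algorithm 1** Frequently restarted stochastic gradient descent ascent

1. Choose $\hat z_0\in Z$ and a number of stages $S$.
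2. For $s=1,\dots,S$:
   - Set $n=2^s$, $\eta=32/n$ and $z_0^1=\hat z_{s-1}$. Let $K$ be the largest power of two not exceeding $\min\{\kappa,n^{1/3}\}$, and let $m=n/K$.
   - For $k=1,\dots,K$:
     - For $t=0,\dots,m-1$, play $z_t^k$ and set $z_{t+1}^k=\Pi(z_t^k-\eta G_t^k)$.
     - Restart at $z_0^{k+1}=\bar z^k=\frac1{m+1}\sum_{t=0}^m z_t^k$.
   - Set $\hat z_s=\frac2n\sum_k\sum_{t<m}\beta_tz_t^k$, where $\beta_t=\frac{m-t}{m+1}$.
3. Play $\hat z_S$ in all remaining rounds.

**Lemma 2.** *In stage $s$, let $V_k=\frac1{m+1}\sum_{t=0}^m\|z_t^k-\bar z^k\|^2$. Then*
$$\mathrm E\,\mathrm{Gap}(\hat z_s)\le\frac{64}n,\qquad \mathrm E\sum_kV_k\le\frac{768}n,\qquad \mathrm E\|z_t^k-z^*\|^2\le\frac{1280}n.$$

*Proof.* By (2) and nonexpansiveness of $\Pi$, each step satisfies, for all $w\in Z$ simultaneously,
$$\Phi(z_t,w)+\tfrac12\|z_t-w\|^2\le\frac{\|z_t-w\|^2-\|z_{t+1}-w\|^2}{2\eta}+\frac\eta2+\langle\xi_t,z_t-w\rangle.\tag{5}$$
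Within one epoch, $\sum_t\beta_t=m/2$ and
$$\sum_{t<m}\beta_t\big(\|z_t-w\|^2-\|z_{t+1}-w\|^2\big)=\|z_0-w\|^2-\|\bar z-w\|^2-V.$$
Weighting (5) by $\beta_t$ and summing over the stage gives
$$\frac n2\Phi(\hat z_s,w)+\frac1{2\eta}\sum_kV_k\le\frac{\|\hat z_{s-1}-w\|^2}{2\eta}+\frac{\eta n}4+\sum_{k,t}\beta_t\langle\xi_t^k,z_t^k-w\rangle.\tag{6}$$

Assume inductively that $\mathrm E\,\mathrm{Gap}(\hat z_{s-1})\le128/n$, which holds for $s=1$. Then $\mathrm E\|\hat z_{s-1}-z^*\|^2\le256/n$ by (3). Taking $w=z^*$ in (6) proves the second claim. By (5), each step increases $\mathrm E\|z_t-z^*\|^2$ by at most $\eta^2$, and averaging preserves the resulting bound. Since $n\eta^2=1024/n$, the third claim follows.

Now take $w=\hat w(\hat z_s)$, and let $\bar\xi=\frac2n\sum\beta_t\xi_t^k$, so that $\mathrm E\|\bar\xi\|^2\le2/n$. By (3),
$$\|\hat z_{s-1}-w\|^2\le4\,\mathrm{Gap}(\hat z_{s-1})+4\,\mathrm{Gap}(\hat z_s),\qquad\langle\bar\xi,z^*-w\rangle\le2\|\bar\xi\|^2+\tfrac14\mathrm{Gap}(\hat z_s).$$
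The terms $\langle\xi_t^k,z_t^k-z^*\rangle$ have mean zero. Hence (6) yields $\frac58\mathrm E\,\mathrm{Gap}(\hat z_s)\le(16+16+4)/n$, which proves the first claim. ∎

**Lemma 3.** *The expected sum of the gaps played in stage $s$ is at most $C\min\{\kappa,n^{1/3}\}$.*

*Proof.* Fix an epoch and drop its index. We use weights that vanish at both ends:
$$\alpha_t=\frac{6(t+1)(m-t)}{m(m+1)(m+2)}\quad(-1\le t\le m),\qquad\Delta_t=\alpha_t-\alpha_{t-1}\quad(0\le t\le m).$$
They satisfy $\sum\alpha_t=1$, $\alpha_t\le\frac2{m+1}$, $\sum\Delta_t=0$ and $|\Delta_t|\le\frac6{m(m+1)}$. Put
$$u=\sum_{t=0}^{m-1}\alpha_tz_t,\qquad\tilde\xi=\sum_{t=0}^{m-1}\alpha_t\xi_t,\qquad h=\frac1\eta\sum_{t=0}^m\Delta_t(z_t-\bar z).$$
Then $\|u-\bar z\|^2\le2V$ and $\mathrm E\|\tilde\xi\|^2\le2/m$. Since $\eta m=32/K$, we also have $\|h\|\le K\sqrt V$. Summation by parts and $\sum\Delta_t=0$ give
$$\frac1{2\eta}\sum_{t=0}^{m-1}\alpha_t\big(\|z_t-w\|^2-\|z_{t+1}-w\|^2\big)=\frac1{2\eta}\sum_{t=0}^m\Delta_t\|z_t-\bar z\|^2+\langle h,\bar z-w\rangle.$$
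The first term on the right is at most $KV$. By (5) and Jensen's inequality,
$$\Phi(u,w)+\tfrac12\|u-w\|^2\le KV+\frac\eta2+\langle h,\bar z-w\rangle+\langle\tilde\xi,z^*-w\rangle+\sum_t\alpha_t\langle\xi_t,z_t-z^*\rangle.$$
Maximizing over $w$,
$$\mathrm{Gap}(u)\le KV+\frac\eta2+\tfrac12\|h+\tilde\xi\|^2+\|h\|\|\bar z-u\|+\|\tilde\xi\|\|u-z^*\|+\sum_t\alpha_t\langle\xi_t,z_t-z^*\rangle.$$
With Lemma 2 this gives $\mathrm E\,\mathrm{Gap}(u)\le C(K^2\,\mathrm EV+1/m)$. Moreover, $\sum_{t=0}^m\|z_t-u\|^2=(m+1)(V+\|u-\bar z\|^2)\le6mV$. Summing over the epochs and using Lemma 2 again,
$$m\sum_k\mathrm E\,\mathrm{Gap}(u^k)\le CK,\qquad\mathrm E\sum_{k,t}\|z_t^k-u^k\|^2\le C/K.\tag{7}$$

As $\mathrm{Gap}$ is $1$-Lipschitz, (7) and Cauchy–Schwarz bound the cost of the stage by $C(K+\sqrt{n/K})$. This proves the lemma when $n^{1/3}\le\kappa$.

Otherwise, sum (5) over an epoch with $w=z^*$. By Lemma 2, $\mathrm E\sum_{t<m}\Phi(z_t,z^*)\le20+16$. Then (4) and (7) bound the cost of the stage by $C(K+\kappa^2/K)\le C\kappa$. ∎

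**Theorem 1.** *Suppose Assumptions 1 and 2 hold. The $S$ stages of Algorithm 1 use fewer than $2^{S+1}$ rounds, have regret at most $C\Gamma\sum_{s\le S}\min\{\kappa,2^{s/3}\}$, and give $\mathrm E\,\mathrm{Gap}(\hat z_S)\le64\Gamma2^{-S}$. With $S=\lceil\log_2(T/\kappa_T)\rceil$, the regret over $T$ rounds is at most*
$$C\,\Gamma\,\kappa_T\ln(eT/\kappa_T^4).$$

*Proof.* The first statement is Lemmas 2 and 3. For the stated $S$, and with $\Gamma=1$, step 3 costs at most $64\kappa_T$. If $\kappa_T=T^{1/4}$, the stages cost $C2^{S/3}\le C\kappa_T$. If $\kappa_T=\kappa$, the stages with $2^s\le\kappa^3$ cost $C\kappa$ in total. Each of the remaining $O(\ln(eT/\kappa^4))$ stages costs $C\kappa$. ∎

**Problems of low dimension.** We now drop Assumption 2. A point with residual $a$ has gap at most $\|a\|^2/2$, and about $\|a\|^{-2}$ rounds estimate $a$ to constant relative error. So an estimate with relative error costs the same at every scale. Such estimates give valid cutting planes only for well-conditioned problems. We therefore arrange a tower of well-conditioned problems, in the spirit of the proximal point method [15] and recursive regularization [2].

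For $z\in Z$, let
$$A(z)=\{a:\ \Phi(z,w)\le\langle a,z-w\rangle-\tfrac12\|z-w\|^2\ \text{ for all }w\in Z\}.$$
Then $0\in A(z^*)$. Adding two of the defining inequalities shows that $\langle a-a',z-z'\rangle\ge\|z-z'\|^2$ for $a\in A(z)$ and $a'\in A(z')$.

For $o\in\mathbb R^d$ and $\gamma>0$, let $J_\gamma(o)$ be the saddle point on $Z$ of $f(x,y)+(\|x-o_x\|^2-\|y-o_y\|^2)/(2\gamma)$. Put $A_\gamma(o)=(o-J_\gamma(o))/\gamma$. By the optimality conditions, $A_\gamma(o)$ is the unique $a$ with $a\in A(o-\gamma a)$. This description gives four standard facts:

- **(R1)** $\mathrm{Gap}(J_\gamma(o))\le\frac12\|A_\gamma(o)\|^2$.
- **(R2)** $\langle A_\gamma(o)-A_\gamma(o'),o-o'\rangle\ge\gamma\|A_\gamma(o)-A_\gamma(o')\|^2$. Thus $A_\gamma$ is monotone and $1/\gamma$-Lipschitz.
- **(R3)** For $\gamma'>\gamma$, the vector $v=A_{\gamma'}(o)$ satisfies $v=A_\gamma(o-(\gamma'-\gamma)v)$.
- **(R4)** $\|J_\gamma(o)-z^*\|\le\|o-z^*\|/(1+\gamma)$.

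We call $\hat a$ an *$\varepsilon$-estimate* of $a$ if $\|\hat a-a\|\le\varepsilon\|a\|$.

**Lemma 4.** *Let $J=J_\gamma(o)$. Play $z_1=\Pi(o)$ and $z_{t+1}=\Pi\big((o+tz_t-\gamma G_t)/(t+1)\big)$. Then $\mathrm E\|z_t-J\|^2\le8\gamma^2/(t+1)$.*

*Proof.* Let $\phi(z)=\|z-o\|^2/(2\gamma)$. Since $(o-J)/\gamma\in A(J)$,
$$\Phi(z,J)+\phi(z)-\phi(J)\ge\|z-J\|^2/(2\gamma)\qquad(z\in Z).\tag{8}$$
Also $\phi(J)-\phi(z_1)\ge\|z_1-J\|^2/(2\gamma)$ and $\Phi(z_1,J)\le\|z_1-J\|$. Hence $\|z_1-J\|\le\gamma$.

The point $z_{t+1}$ minimizes $\langle G_t,z\rangle+\phi(z)+\frac t{2\gamma}\|z-z_t\|^2$ over $Z$. Writing $\delta=\|z_{t+1}-z_t\|$, strong convexity gives
$$2\gamma\big[\langle G_t,z_{t+1}-J\rangle+\phi(z_{t+1})-\phi(J)\big]\le t\|z_t-J\|^2-(t+1)\|z_{t+1}-J\|^2-t\delta^2.$$
By (2) and Lipschitz continuity, $\langle G_t,z_{t+1}-J\rangle\ge\Phi(z_{t+1},J)-2\delta-\langle\xi_t,z_t-J\rangle$. Apply (8) and $4\gamma\delta-t\delta^2\le4\gamma^2/t$. For $e_t=\mathrm E\|z_t-J\|^2$ we obtain $(t+1)(t+2)e_{t+1}\le t(t+1)e_t+8\gamma^2$. Summing proves the claim. ∎

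The *base routine* estimates $a=A_\gamma(o)$ through trials with tolerances $s=1,\frac12,\frac14,\dots$. A trial makes $\lceil16\ln T\rceil$ independent runs of Lemma 4, each with $n=\lceil288/s^2\rceil$ rounds, and forms the candidates $(o-z_{n+1})/\gamma$. It selects the candidate $\hat a$ that is the center of the smallest ball containing more than half of the candidates. This is the median device of [12].

By Markov's inequality, each candidate is within $s/3$ of $a$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $T^{-2}$. In that case $\|\hat a-a\|\le s$, and we call the trial *successful*.

Given $\varepsilon\le1$, the routine returns $\hat a$ at the first trial with $\|\hat a\|\ge2s/\varepsilon$. Suppose all completed trials are successful. A returned vector is then an $\varepsilon$-estimate, because $\|a\|\ge s/\varepsilon$. If a trial with $s<1$ is started, the preceding trial shows that $\|a\|\le6s/\varepsilon$. So $\mathrm{Gap}(J_\gamma(o))\le18s^2/\varepsilon^2$ by (R1), and this also holds for $s=1$. The trial lengths grow geometrically. Therefore, whether or not the routine returns,
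$$(\text{rounds used by the call})\cdot\mathrm{Gap}(J_\gamma(o))\le C\varepsilon^{-2}\ln T.\tag{9}$$

The next lemma climbs one level of the tower. Its point is that the relative error grows by a factor of $3$, regardless of the condition number $\rho$. The selection of the output is related to the accuracy certificates of [11]. We use Grünbaum's theorem [7]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma 5.** *Let $\rho\ge2$, $0<\varepsilon\le1/(2\rho)$ and $I=\lceil3d\ln(72\rho^3/\varepsilon^2)\rceil$. A $3\varepsilon$-estimate of $A_{\rho\gamma}(o)$ can be computed from $\varepsilon$-estimates of $A_\gamma$ at no more than $I+1$ adaptively chosen points.*

*Proof.* Let $v^*=A_{\rho\gamma}(o)$ and $a(v)=A_\gamma(o-(\rho-1)\gamma v)$. By (R2) and (R3), $a(v^*)=v^*$ and
$$\langle v-a(v),v-v^*\rangle\ge\|v-v^*\|^2,\qquad\|a(v)\|\le\|v^*\|+(\rho-1)\|v-v^*\|.\tag{10}$$
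In particular, $\|v^*\|\le\|a(0)\|\le\rho\|v^*\|$. Let $R$ be twice the norm of an estimate of $a(0)$. Then $\|v^*\|\le R\le3\rho\|v^*\|$. If $R=0$, return $0$.

Start with the ball $\mathcal B$ of radius $R$ about the origin. For $i=1,\dots,I$, let $v_i$ be the centroid of the current body and obtain an estimate $\hat a_i$ of $a(v_i)$. Put $g_i=v_i-\hat a_i$ and intersect the body with $\{v:\langle g_i,v_i-v\rangle\ge0\}$. Stop early if $g_i=0$. Return the minimizer $\hat v$ over $\mathcal B$ of
$$\psi(v)=\max_i\Big\{\tfrac14\|v_i-v\|^2-\langle g_i,v_i-v\rangle\Big\}.$$
With $\delta_i=\|v_i-v^*\|$, (10) gives
$$\langle g_i,v_i-v^*\rangle\ge\delta_i^2-\varepsilon(\|v^*\|+\rho\delta_i)\delta_i\ge\tfrac14\delta_i^2-\varepsilon^2\|v^*\|^2.$$
Hence $\psi(v^*)\le\varepsilon^2\|v^*\|^2$, even if a cut has removed $v^*$.

We claim that $\psi(\hat v)\ge-\varepsilon^2\|v^*\|^2$. This is clear if some $g_i=0$, so suppose that all $I$ cuts were made. By (10), $\|g_i\|\le R+\frac52\rho R$, so $\psi$ is $4\rho R$-Lipschitz on $\mathcal B$. Put $\omega=\varepsilon^2/(72\rho^3)$. On $(1-\omega)\hat v+\omega\mathcal B$ we have
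$$\psi\le\psi(\hat v)+8\rho R^2\omega\le\psi(\hat v)+\varepsilon^2\|v^*\|^2.$$
If the claim failed, $\psi$ would be negative on this set, so the set would survive all cuts. Its relative volume is $\omega^d>(1-1/e)^I$, which contradicts Grünbaum's theorem.

Finally, $\psi$ is $\frac12$-strongly convex, so $\frac14\|\hat v-v^*\|^2\le\psi(v^*)-\psi(\hat v)\le2\varepsilon^2\|v^*\|^2$. ∎

**Algorithm 2** Recursively restarted method of depth $D$

1. Set $\rho=T^{1/D}$, and for $j=0,\dots,D$ set $\gamma_j=\rho^j/T$ and $\varepsilon_j=3^{j-D}/(3\rho)$.
2. Obtain $\varepsilon_0$-estimates of $A_{\gamma_0}$ from the base routine. For $j\ge1$, obtain $\varepsilon_j$-estimates of $A_{\gamma_j}$ from level $j-1$ by Lemma 5.
3. Start from $o\in Z$. Repeat $\lceil4\ln(2T)\rceil$ times: replace $o$ by $o-\hat a$, where $\hat a$ is an $\varepsilon_D$-estimate of $A_1(o)$.
4. Play $\Pi(o)$ in all remaining rounds.

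**Theorem 2.** *Suppose Assumption 1 holds, $T\ge3$, and $D$ is an integer with $1\le D\le\log_2T$. Algorithm 2 has regret at most $\Gamma\,T^{2/D}(Cd\ln T)^{D+2}$. Consequently,*
$$\mathcal R(T,d,\infty)\le\exp\Big(C\sqrt{\ln T\,\ln(2d\ln T)}\Big).$$

*Proof.* At most $T$ trials start within the horizon. Unsuccessful trials therefore occur with probability at most $1/T$ and contribute at most $1/2$ to the regret.

A point $z_t$ played by the base routine at $o$ has gap at most $\mathrm{Gap}(J)+\|z_t-J\|$, where $J=J_{\gamma_0}(o)$. Apply Lemma 4 conditionally at the start of each run. The distance terms then have total expectation at most $2\gamma_0T=2$.

There are at most $C\ln T\,(Cd\ln T)^D$ calls of the base routine. When all trials succeed, (9) bounds the $\mathrm{Gap}(J)$ terms of each call by $C9^D\rho^2\ln T$. On the same event, (R4) and $\varepsilon_D\le1/6$ show that each update in step 3 multiplies $\|o-z^*\|$ by at most $\frac12+\frac32\varepsilon_D\le\frac34$. The point in step 4 is thus within $1/T$ of $z^*$, and step 4 costs at most $1$. This proves the first bound.

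Let $b=\ln(2d\ln T)$. If $b\le\ln T$, take $D=\lfloor\sqrt{(\ln T)/b}\rfloor$. Otherwise the trivial bound $T/2$ suffices. ∎

*Remark.* Theorem 2 bounds the regret only. We make no claim about the arithmetic cost of computing centroids.

## 4 Lower Bounds for SCSC Problems

The hard problem is a chain of levels. To pass a level, the algorithm must learn a hidden vector from noisy gradients. The information it gains in a round is at most a constant times the suboptimality of the point it plays. Each level therefore costs a constant amount of regret, at any speed.

The underlying chain is Nesterov's [13], in a saddle form as in [19]. Random hiding of coordinates and randomized revelation of gradients follow [17, 3]. The main new element is the concave gate $q_j$ below, which keeps the next level hidden under bounded noise.

**The hard problem.** Fix integers $k\ge2$, $H\ge1$ and $T\ge1$. Put
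$$N=k(H+1),\quad\theta=1-\tfrac1k,\quad\ell=k\sqrt{2\theta},\quad r=\frac1{32k^2},\quad p_j^*=r\theta^j,$$
$$\tau=\min\Big\{\frac1{192kNT},\frac{p_N^*}{2k}\Big\},\quad Q=\Big\lceil\frac{6N(T+1)}{\tau^2}\Big\rceil,\quad M=\lceil32(T+\ln(6N))\rceil.$$
Each level $j\in\{0,\dots,N\}$ has $Q$ cells. Cell $(j,i)$ holds a primal scalar $x_{j,i}$, a dual scalar $w_{j,i}$ and a dual vector $u_{j,i}\in\mathbb R^M$. With $y=(u,w)$, let
$$X=\{x:\ 0\le x_{j,i}\le r,\ \|x\|\le r\sqrt k\},\qquad Y=\{y:\ w\ge0,\ \|y\|\le kr\}.$$

Draw addresses $\sigma_1,\dots,\sigma_N\in\{1,\dots,Q\}$ and unit vectors $v_0,\dots,v_{N-1}\in\{\pm M^{-1/2}\}^M$, independently and uniformly. Set $\sigma_0=1$ and $u_j=u_{j,\sigma_j}$. For $j\ge1$, write $p_j=x_{j,\sigma_j}$ and $w_j=w_{j,\sigma_j}$, and set $p_0=r$, $w_0=0$. Define
$$q_j=\min\{2\langle v_j,u_j\rangle-\|u_j\|,\ w_{j+1}\},\qquad h_j=\ell p_j(q_j-w_j)\qquad(j<N),$$
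$$h_N=\tfrac{k-1}2p_N^2-\ell p_Nw_N,\qquad f(x,y)=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\sum_{j=0}^Nh_j.$$

Level $j<N$ is *closed* at $z$ if the first argument attains the minimum in $q_j$. We then use the supergradient $2v_j-u_j/\|u_j\|$ of $q_j$, with $0/0=0$. Otherwise we use the gradient of $w_{j+1}$. Let $F_j=(\partial_xh_j,-\partial_yh_j)$ be the resulting field.

**The oracle.** A point $z$ *touches* level $j\ge1$ if its cell $(j,\sigma_j)$ has norm greater than $\tau$. Let $J=J(z)$ be the highest touched level, or $0$ if there is none. Put $a(z)=8\ell p_J$ and $\pi=32kN\tau$. The answer at $z$ is
$$G=z+\sum_{j\le J}F_j+\frac\chi\pi\sum_{j>J}F_j,\qquad\chi\sim\mathrm{Bernoulli}(\pi),$$
with one modification. If $J<N$ and level $J$ is closed, both occurrences of $v_J$ in $F_J$ are randomized using independent signs $b_0,\dots,b_M$:

- The vector $2\ell p_Jv_J$ is replaced by $(b_1,\dots,b_M)/(4\sqrt M)$, where $\mathrm Eb_i=a(z)\sqrt M\,v_{J,i}$.
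- The scalar $2\ell\langle v_J,u_J\rangle$, present when $J\ge1$, is replaced by $b_0/8$, where $\mathrm Eb_0=16\ell\langle v_J,u_J\rangle$.

**Lemma 6.** *Every such problem satisfies Assumption 1 with $\mu=\lambda=1$ and $\Gamma\le1$, and Assumption 2 with $\kappa=6k$.*

*Proof.* Each $h_j$ is convex in $x$. It is concave in $y$ because $p_j\ge0$. The prescribed means of the signs lie in $[-1,1]$, and $G$ is unbiased.

We have $|q_j|\le3\|u_j\|$ and $\|(p_0,\dots,p_N)\|\le kr$. Consider $z+\sum_{j\le J}F_j$ without the randomized terms. Its $x$-part has norm at most $4\ell kr+kr+r\sqrt k$, and its $y$-part has norm at most $4\ell kr+kr$. Both are below $1/4$. For $j>J$ we have $\|F_j\|\le8k\tau$, so the Bernoulli term has norm at most $1/4$. Adding the signs gives $B_1=5/8$ and $B_2=3/4$, so $\Gamma\le1$.

The part of $f$ that depends on both players is linear in $x$. Its coefficient vector is $4\ell$-Lipschitz in $y$, and $4\ell\le6k$. ∎

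Let $\mathrm{err}(x)=\max_yf(x,y)-\min_{x'}\max_yf(x',y)$. Note that $\mathrm{err}(x)\le\mathrm{Gap}(x,y)$ for every $y$.

**Lemma 7.** *If $J(z)<N$, then $a(z)^2\le112^2\,\mathrm{err}(x)$. If $J(z)\le kH$, then $\mathrm{err}(x)\ge2^{-17}16^{-H}k^{-3}$.*

*Proof.* For $s\in\mathbb R_+^N$, let $y(s)$ have $u_j=s_jv_j$ and $w_{j+1}=s_j$ for $0\le j<N$, and zeros elsewhere. Then $\|y(s)\|^2=2\|s\|^2$ and
$$f(x,y(s))=\tfrac12\|x\|^2+\tfrac{k-1}2p_N^2+\sum_{j<N}\big[\ell(p_j-p_{j+1})s_j-s_j^2\big].\tag{11}$$
Every $y\in Y$ satisfies $f(x,y)\le f(x,y(s))$ with $s_j=\min\{\|u_j\|,w_{j+1}\}$, because $q_j\le s_j\le w_{j+1}$ and $\|y\|^2\ge2\|s\|^2$.

Let $x^*$ have $p_j=p_j^*$ for $j\ge1$ and zeros elsewhere. Let $s_j^*=\ell(p_j^*-p_{j+1}^*)/2=\sqrt{\theta/2}\,p_j^*$. Then $\|x^*\|^2\le kr^2$ and $\|s^*\|^2\le kr^2/4$, so $(x^*,y(s^*))$ is feasible. The vector $s^*$ maximizes (11) at $x^*$. Since $\ell s_j^*=k\theta p_j^*$, the $x$-gradient of (11) vanishes at $(x^*,s^*)$. Hence $(x^*,y(s^*))$ is the saddle point.

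Given $z$ with $J<N$, replace the entry $s_J^*$ by $s'=\ell(p_J-p_{J+1})_+/2$. The new dual point is feasible, because $kr^2/2+\ell^2r^2/2\le k^2r^2$. The value $s'$ maximizes the $J$-th bracket of (11) over $s_J\ge0$. Therefore
$$\mathrm{err}(x)\ge\tfrac12\|x-x^*\|^2+(s'-s_J^*)^2\ge\tfrac18\sum_{j>J}(p_j^*)^2+(s'-s_J^*)^2,$$
where we used $p_j\le\tau\le p_j^*/2$ for $j>J$. Both $s_J^*$ and $\ell\tau/2$ are at most $p_{J+1}^*$. So
$$\ell p_J/2\le s'+\ell\tau/2\le|s'-s_J^*|+2p_{J+1}^*\le7\sqrt{\mathrm{err}(x)}.$$
This is the first claim. If $J\le kH$, the sum has at least $k$ terms. Since $\theta^k\ge1/4$, each is at least $r^216^{-H-1}$, which gives the second claim. ∎

**Lemma 8.** *Let any algorithm play $z_1,\dots,z_T$ and then output $z_{T+1}\in Z$. With probability at least $1/2$, the following holds for every $j<N$. If $t\le T+1$ is the first time with $J(z_t)>j$, then*
$$\sum_{s<t:\ J(z_s)=j}a(z_s)^2>\tfrac1{16}.$$

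*Proof.* All $T$ coins $\chi$ are zero with probability at least $1-T\pi\ge5/6$. It therefore suffices to consider the oracle with $\chi\equiv0$ and to bound the failure probability for each $j$ by $1/(3N)$. Condition on the algorithm's random seed, on $\sigma_1,\dots,\sigma_j$, and on $v_0,\dots,v_{j-1}$.

Define an auxiliary oracle by three changes:

- It computes $J$ from levels at most $j$ only.
- It always uses the first argument of $q_j$, as if level $j$ were closed.
- In a round with $J=j$, it draws $b_1,\dots,b_M$ with mean zero if the sum of $a^2$ over such rounds, including the current one, exceeds $1/16$.

Let $E_1$ be the event that some $z_t$, $t\le T+1$, touches a level above $j$. Let $E_2$ be the event that some $z_t$ satisfies $2\langle v_j,u_j\rangle>\|u_j\|$. Run the two oracles with common randomness. If the statement fails for $j$ at time $t$, the third change is inactive before $t$. The two runs then produce the same points up to and including the first one that witnesses $E_1$ or $E_2$, and this happens by time $t$. So it suffices to bound $\mathrm P(E_1)+\mathrm P(E_2)$ in the auxiliary run.

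That run is independent of $\sigma_{j+1},\dots,\sigma_N$. Since $\|z_t\|\le1$, at most $\tau^{-2}$ cells of $z_t$ have norm above $\tau$. Hence
$$\mathrm P(E_1)\le\frac{T+1}{Q\tau^2}\le\frac1{6N}.$$

For $E_2$, let $\mathrm P_0$ be the law of the auxiliary run in which all signs of level $j$, including $b_0$, have mean zero. Under $\mathrm P_0$ the points $z_t$ are independent of $v_j$. Hoeffding's inequality gives $\mathrm P_0(E_2)\le(T+1)e^{-M/8}$.

Let $\Lambda$ be the likelihood ratio of $\mathrm P$ to $\mathrm P_0$. A sign $b$ with conditional mean $\nu$ contributes the factor $1+\nu b$, whose conditional second moment under $\mathrm P_0$ is $1+\nu^2$. The signs $b_0$ therefore contribute at most $2^T$ to $\mathrm E_0\Lambda^2$. The squared means of all the other signs sum to at most $M/16$ on every path. Successive conditioning gives $\mathrm E_0\Lambda^2\le2^Te^{M/16}$. By Cauchy–Schwarz,
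$$\mathrm P(E_2)\le\sqrt{2^T(T+1)}\;e^{-M/32}\le\frac1{6N}.\qquad∎$$

**Theorem 3.** *(i) For all $T\ge1$, $\kappa\in[12,\infty]$ and $d\ge CT^6$,*
$$\mathcal R(T,d,\kappa)\ge c\,\kappa_T\ln(eT/\kappa_T^4).$$
*(ii) Let $0<\epsilon\le2^{-26}$. Suppose that, on every problem satisfying Assumption 1 with $\Gamma\le1$, in every dimension, a $T$-round algorithm outputs a point with expected gap at most $\epsilon$. Then its regret is at least $c\,\epsilon^{-1/3}$ on one of these problems.*

*Both lower bounds hold even if each round is charged only $\mathrm{err}(x_t)$.*

*Proof.* Consider the event of Lemma 8. If some $z_t$ has $J(z_t)>kH$, then each level $j\le kH$ has accumulated $\sum a^2>1/16$, in disjoint sets of rounds. By Lemma 7, with probability at least $1/2$,
$$\sum_{t\le T}\mathrm{err}(x_t)\ge2^{-18}kH\qquad\text{or}\qquad\min_{t\le T+1}\mathrm{err}(x_t)\ge2^{-17}16^{-H}k^{-3}.\tag{12}$$
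The sets $X,Y$ and the constants are the same for all draws. So a bound that holds on average over the draws holds for some fixed problem.

(i) Put $U=eT/\kappa_T^4$, $k=\max\{2,\lfloor\kappa_T/6\rfloor\}$ and $H=\lceil(\ln U)/8\rceil$. Then $6k\le\kappa$, $\kappa_T/12\le k\le2\kappa_T$ and $16^H\le16\sqrt U$. The first alternative in (12) costs at least $c\kappa_T\ln U$. The second costs at least
$$cT\kappa_T^{-3}U^{-1/2}\ge c\kappa_T\sqrt U\ge c\kappa_T\ln U.$$
Finally, $N\le CT^{1/4}$, $1/\tau\le CT^{3/2}$ and $M\le CT$. The dimension $(N+1)Q(M+2)$ is therefore at most $CT^6$.

(ii) Take $H=1$ and $k=\lfloor(2^{-23}/\epsilon)^{1/3}\rfloor\ge2$. The second alternative in (12) gives $\mathrm{err}(x_{T+1})\ge4\epsilon$, which has probability at most $1/4$ by Markov's inequality. The first alternative therefore has probability at least $1/4$. ∎

**Corollary 1.** *For $\kappa\in[12,\infty]$,*
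$$\mathcal R(T,\infty,\kappa)=\Theta\big(\kappa_T\ln(eT/\kappa_T^4)\big).$$
*In particular, $\mathcal R(T,\infty,\infty)=\Theta(T^{1/4})$. Moreover, for any sequence of dimensions $d_T$, we have $\mathcal R(T,d_T,\infty)\le T^{o(1)}$ if and only if $d_T=T^{o(1)}$.*

*Proof.* The first statement combines Theorems 1 and 3(i). If $d_T=T^{o(1)}$, Theorem 2 gives regret at most $T^{o(1)}$. Conversely, $\mathcal R$ is nondecreasing in $T$. Applying Theorem 3(i) to a shorter horizon gives $\mathcal R(T,d,\infty)\ge c\min\{T^{1/4},d^{1/24}\}$ for $d\ge C$. This is polynomial in $T$ along any subsequence on which $d_T\ge T^\alpha$ for a fixed $\alpha>0$. ∎

*Remark.* The dichotomy does not give the exact dependence on the dimension. For $d=T^\alpha$ with small $\alpha$, our bounds place the exponent of the regret between $\alpha/24$ and $C\sqrt\alpha$. Whether regret $\mathrm{poly}(d,\log T)$ is possible remains open.
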